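# SIMULATING AGAINST THE TILT: THE SIZE AND DESIGN OF SIMULATION BANKS FOR ADAPTIVE PRIOR-DATA FITTED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An Adaptive-PFN fits an exponential tilt of its training prior from $T$ deployment tasks and a bank of $N_0$ simulated tasks, with a guarantee of order $1/T+1/N_0$. We determine how far the second term can be lowered when the prior family is known, the simulator is a black box, and each data history is seen only through $S$ draws from the frozen posterior network. Suppose the tilt is regular and identified, its weights are at most $B$, and $n=S/B$ exceeds a constant. With an exact network and $N_0\gtrsim\log^2T$, the minimax error over the worst prior family has order $1/T+1/(n^2N_0)$. A bank drawn from the training prior attains this rate, and no adaptive choice of simulations improves it. Simulating from the fitted deployment prior is worse: its rate is $1/T+1/(nN_0)$ once $N_0\gtrsim n\log^2T$. A network with excess log loss $\varepsilon$ adds one term, whose order we find for each design when $B\varepsilon$ is below a constant. We also prove upper and lower bounds for each individual prior family. For a Gaussian prior narrowed by a known factor, they separate three bank designs polynomially. The best design simulates the latent values that deployment has made least likely.

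## 1 INTRODUCTION

A Prior-Data Fitted Network (PFN) is trained on simulated tasks and approximates Bayesian prediction under the prior that generated them (Müller et al., 2022). Adaptive-PFN (Anonymous, 2027) allows that prior to be revised after training. One network, $T_1$, gives the posterior of a latent *semantic path* $M$ given a data history $D$. Another, $T_2$, predicts from $M$ and $D$. A shift in the distribution of $M$ is modeled as an exponential tilt, and the fitted tilt reweights paths drawn from $T_1$.

The fit uses $T$ deployment histories and a *source bank* of $N_0$ tasks simulated under the training prior. For exact networks and an identified tilt, Theorem 1 of that paper bounds the predictive regret by $O_p(T^{-1}+N_0^{-1})$. It gives no rate in the number $S$ of sampled paths, and it suggests simulating one task for every real one. We ask how many simulations are necessary, and where they should be placed.

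We study all procedures that see a history only through $S$ draws from $T_1$. This includes the sampled versions of both estimators in that paper. Let $B$ bound the tilt's importance weights, and call $n=S/B$ the *effective number of draws*. Under the conditions of Section 2.1, with $n$ above a constant and a bank that is not too small (Corollary 3), we reach three conclusions about the worst prior family:

- **Shrink the bank.** With an exact network, the term $1/N_0$ improves to $1/(n^2N_0)$. No procedure does better, even if it chooses each simulated path after seeing all earlier data.
- **Do not imitate deployment.** With an exact network, the best possible term for a bank drawn from fitted tilts is $1/(nN_0)$. The training prior is the better design by a factor of $n$.
- **Account for network error.** A small excess log loss $\varepsilon$ adds $\min(B\varepsilon,B/N_0)$ with a source bank, and $\min(B\varepsilon,1/N_0)$ with the other designs. The original dependence on $N_0$ is therefore optimal when the network is not accurate enough.

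**Individual prior families.** Our two theorems apply to each regular family separately. The bank term is governed by the training mass of paths that the tilt nearly removes. In a Gaussian example, a bank concentrated on those paths is polynomially smaller than any adequate source bank.

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 THE SIMULATION BANK

### 2.1 OBSERVING TASKS THROUGH SAMPLED PATHS

Let $p_0$ be the training prior on a standard Borel space of paths, and let $s(m)\in\mathbb R^d$ be the shift features. The tilted priors are

$$p_\eta(dm)=\rho_\eta(m)\,p_0(dm),\qquad \rho_\eta(m)=\exp\{\eta^\top s(m)-A(\eta)\},\qquad \eta\in\Theta. \tag{1}$$

The set $\Theta$ is compact and convex, and need not contain zero. The log normalizer $A$ is finite near $\Theta$. For $B,K\ge1$, the family is *$(B,K)$-regular* if $\operatorname{diam}\Theta\ge1/K$ and, for all $\eta,\eta'\in\Theta$,

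$$\rho_\eta\le B,\qquad \mathbb E_{p_\eta}\log\frac B{\rho_\eta}\le K,\qquad \mathbb E_{p_\eta}\|s\|^3\le K,\qquad \mathrm{TV}(p_\eta,p_{\eta'})\ge\frac{\|\eta-\eta'\|}K. \tag{2}$$

The second condition says that $B$ is comparable to a typical weight. The last implies $\operatorname{diam}\Theta\le K$.

An *instance* consists of a simulator $P(dD\mid m)$, a network $T_1$, and a deployment tilt $\eta_*\in\Theta$. Write $P_\eta^D$ for the law of a history under $p_\eta$. The instance is *admissible* if

$$\mathrm{TV}(P_\eta^D,P_{\eta_*}^D)\ge\frac{\|\eta-\eta_*\|}{16K}\quad(\eta\in\Theta),\qquad \mathbb E_{P_0^D}\,\mathrm{KL}\big(p_0(\cdot\mid D)\,\|\,T_1(\cdot\mid D)\big)\le\varepsilon. \tag{3}$$

Thus histories identify the tilt, and $T_1$ has excess log loss at most $\varepsilon$. For large enough $K$, the first condition follows from the identification and rank assumptions of Anonymous (2027).

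A procedure knows the family and the constants $B,K,\varepsilon$, but not the instance. For each of $T$ independent deployment tasks, it receives $S$ independent draws from $T_1(\cdot\mid D)$.

### 2.2 THREE WAYS TO FILL THE BANK

The procedure also makes $N_0\ge1$ simulator calls. In each call, a path $M^{(0)}$ is drawn from a design distribution $\nu$, and the simulator generates a history from it. The procedure receives $M^{(0)}$ and draws $M^{(1)},\dots,M^{(S)}$ from $T_1$ at that history. Table 1 lists three classes of designs.

Table 1: **Bank designs and their variance factors.** Choices may depend on everything observed so far. Here $n=S/B$.

| Design | Permitted $\nu$ | $V(g)$ | $W$ |
|---|---|---|---|
| Refit | $p_\theta$, for a chosen $\theta\in\Theta$ | $g/n$ | $1$ |
| Source | $p_0$ | $g/n^2$ | $B$ |
| Free | any chosen distribution | $g^2/n^2$ | $1$ |

For a given family and design class, define the minimax risk

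$$\mathfrak M=\inf_{\text{procedures}}\ \sup_{\text{admissible instances}}\mathbb E\|\widehat\eta-\eta_*\|^2.$$

We also consider a response $y$, whose law given $(M,D)$ does not shift. The *regret* of a predictor $\widehat q$ is $\mathbb E_{D\sim P^D_{\eta_*}}\mathrm{KL}\{p_{\eta_*}(dy\mid D)\,\|\,\widehat q(dy\mid D)\}$. As in the original theorem, the predictor may integrate both networks exactly at the new history. Only the fitting stage is limited to $S$ draws.

### 2.3 CORRECT THE HISTORIES THAT SAMPLING MISSES

Fix a candidate tilt $\theta$. Put $a=\rho_\theta/B$, and let $f$ be a truncated version of $s$, centered under $p_\theta$. With $a_j=a(M^{(j)})$ and $f_j=f(M^{(j)})$, define

$$H=\sum_{j=1}^S a_jf_j\prod_{1\le i<j}(1-a_i),\qquad F=\frac B{S+1}\sum_{j=0}^S a_jf_j\prod_{\substack{0\le i\le S\\ i\ne j}}(1-a_i). \tag{4}$$

Imagine accepting draw $j$ with probability $a_j$. Then $H$ is the expected value of $f$ at the first accepted draw, and it approximates the likelihood score of a deployment task. It is biased because every draw may be rejected. The statistic $F$ measures this bias on a bank task through the event that exactly one path is accepted, in the manner of Good–Turing estimation.

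For a design $\nu=wp_0/\bar w$, where $\bar w=\int w\,dp_0$, we use the correction

$$Y=\frac{\bar w}{\widehat w}\,F,\qquad \widehat w=\frac1{S+1}\sum_{j=0}^Sw(M^{(j)}). \tag{5}$$

We take $w=\rho_\theta$ for a refit bank, $w=1$ for a source bank, and $w=e^{-n\rho_\theta/2}$ for a free bank. Stochastic approximation then solves the corrected score equation. If the network is too inaccurate, we instead center $H$ directly with the simulated paths.

**Theorem 1 (What a bank can achieve).** *There is a constant $C=C(d,K)$ with the following property. Let the family be $(B,K)$-regular, let $n\ge C$ and $B\varepsilon\le1/C$, and put $g_+=\sup_{\eta\in\Theta}\mathbb E_{p_0}e^{-n\rho_\eta/2}$. For each design in Table 1,*

$$\mathfrak M\le C\left\{\frac1T+\frac{V(g_+)}{N_0}+\min\Big(B\varepsilon,\frac W{N_0}\Big)\right\}. \tag{6}$$

*If both networks are exact, the same bound with $\varepsilon=0$ holds for the expected regret of the adapted Adaptive-PFN predictor.*

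The factors $V$ have a simple interpretation. The bias comes from histories whose posterior gives the relevant paths a mass of about $1/S$. Such histories can have probability of order $g_+/n$ in deployment, $g_+$ in training, and one under the free design. In each case, $V$ is the squared bias $(g_+/n)^2$ divided by the probability of simulating such a history.

### 2.4 BOUND EVERY PROCEDURE FROM BELOW

Let $\ell=\min\{S,\lceil\log(eT)\rceil\}$.

**Theorem 2 (What no bank can achieve).** *There is a constant $c=c(K)\in(0,1]$ with the following property. Let the family be $(B,K)$-regular, let $n\ge2$ and $B\varepsilon\le1$, and put*

$$g_-=p_0\Big\{m:\ \sup_{\eta\in\Theta}\rho_\eta(m)\le\frac c{n\ell}\Big\}.$$

*For each design in Table 1,*

$$\mathfrak M\ge c\left\{\frac1T+\min\Big(\frac{V(g_-)}{N_0},\frac{g_-^2}{n^2\ell^2}\Big)+\min\Big(B\varepsilon,\frac W{N_0}\Big)\right\}. \tag{7}$$

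*For exact networks, the same bound with $\varepsilon=0$ holds for the worst-case expected regret of every predictor, even with a binary response.*

The middle term comes from two simulators that share one exact posterior network but have different deployment tilts. Their deployment draws are nearly identical in law. Simulator calls can separate them, and the most informative calls are at paths that deployment almost never produces.

## 3 TWO CHOICES OF PRIOR FAMILY

### 3.1 THE WORST FAMILY

**Corollary 3 (Worst-case rates).** *Fix $d\ge1$ and $K\ge100$. Let $B\ge4$, $n\ge C$, and $B\varepsilon\le1/C$. Suppose $N_0\ge\ell^2$, or $N_0\ge n\ell^2$ for the refit design. Up to constants depending only on $d$ and $K$, the supremum of $\mathfrak M$ over $(B,K)$-regular families is*

$$\begin{aligned}
\text{refit:}\quad&\frac1T+\frac1{nN_0}+\min\Big(B\varepsilon,\frac1{N_0}\Big),\\
\text{source:}\quad&\frac1T+\frac1{n^2N_0}+\min\Big(B\varepsilon,\frac B{N_0}\Big),\\
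\text{free:}\quad&\frac1T+\frac1{n^2N_0}+\min\Big(B\varepsilon,\frac1{N_0}\Big).
\end{aligned} \tag{8}$$

The lower bounds need only three paths and one tilt coordinate. For an exact network and $C\le n=o(\sqrt T/\log T)$, the two theorems also give the smallest bank that attains risk $O(1/T)$ on every family. Its size has order $T/n^2$ for the source and free designs, and $T/n$ for the refit design.

### 3.2 A NARROWED GAUSSIAN

The electricity application of Anonymous (2027) fits a deployment prior much narrower than the training prior. The next example models that situation.

**Corollary 4 (Three different bank sizes).** *Let $p_0=\mathcal N(0,1)$, and let the deployment prior be $\mathcal N(\mu,\sigma^2)$, with $\sigma^2<1$ known and $\mu\in[0,1]$ unknown. Put $\gamma=\sigma^2/(1-\sigma^2)$. Suppose the network is exact and $S\asymp T^\alpha$, where $0<\alpha<1/(2+2\gamma)$. As $T\to\infty$, a bank of size $T^{\beta+o(1)}$ gives $\mathfrak M=O(1/T)$, and no bank with a smaller exponent does, where*

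$$\beta_{\rm refit}=1-(1+\gamma)\alpha,\qquad \beta_{\rm source}=1-(2+\gamma)\alpha,\qquad \beta_{\rm free}=1-(2+2\gamma)\alpha.$$

Here the source bank is no longer optimal. The best exponent is attained by simulating from the tails of the training prior.

## 4 LIMITATIONS AND CONCLUSION

The bank term in Adaptive-PFN can be reduced by the square of the effective number of draws, and in the worst case by no more. The useful simulations are those that expose the histories on which reweighting fails, and these are rare under the deployment prior.

The lower bounds do not cover procedures that inspect the histories or the simulator's code, read exact probabilities from $T_1$, retrain it, or take an uncapped number of draws. The upper bound needs a known prior family, a known bound on network error, and $n$ above a constant. We do not determine the exact order for banks smaller than those in Corollary 3. For individual families, the two theorems match only to the extent that $g_-$ and $g_+$ do. Monte Carlo error at prediction time is a separate cost.

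## APPENDIX ROADMAP

| Appendix | Contents |
|---|---|
| A | **Related work:** prior shift, sampled likelihoods, and borrowed techniques |
| B | **Theory and proofs:** preliminary bounds, the corrected score, both theorems, and the examples |

## A RELATED WORK

**Prior shift.** The closest result is Theorem 1 of Anonymous (2027). Its moment estimator resembles the black-box label-shift estimator of Lipton et al. (2018), whose error also contains a term inversely proportional to the source sample size. Likelihood methods (Saerens et al., 2002) instead rely on calibrated probabilities, and Garg et al. (2020) bound their error in terms of miscalibration. The last term of Equation 6 reflects this known trade-off. Theorem 2 shows that choosing the better of the two is optimal for that term, including its dependence on $B$ and on the design.

**Sampled likelihoods.** Simulated maximum likelihood with independent draws is efficient when $S/\sqrt T\to\infty$ (Lee, 1995; see also Chérief-Abdellatif et al., 2025). Analytic corrections relax this requirement under further regularity conditions (Kristensen & Salanié, 2017). Essick & Farr (2022), Talbot & Golomb (2023), and Heinzel & Vitale (2025) study Monte Carlo error when stored posterior samples are reweighted for population inference. Their simulated events estimate a selection probability, whereas our bank corrects the per-task sampling bias.

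Indirect inference (Gouriéroux et al., 1993) simulates at candidate parameters, as the refit design does. Shen et al. (2026) simulate from a current prior estimate and also retrain the posterior network, which places their method outside our model. We know of no earlier minimax comparison of bank sizes and designs for a frozen posterior sampler.

**Borrowed techniques.** Estimating a score by rejection sampling is due to Hajivassiliou & McFadden (1998). The statistic $F$ adapts the missing-mass identity of Good (1953) and Robbins (1968). Equation 5 uses the balance heuristic of Veach & Guibas (1995), together with the exchangeability behind simulation-based calibration (Talts et al., 2018). The pilot estimate uses bounded pairwise tests in the style of Baraud et al. (2017), and the iteration is that of Robbins & Monro (1951).

Moment matching for lower bounds follows Lepski et al. (1999) and Wu & Yang (2019). The additional difficulty here is to keep both simulators consistent with one prior and one network, while bounding the information in a simulator call at every path.

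## B THEORY AND PROOFS

Constants $c,C$ may change between lines. They depend only on $d$ and $K$, and only on $K$ in Section B.4. We write $\pi(f)=\int f\,d\pi$.

### B.1 PRELIMINARY BOUNDS

Let $\mu_\theta=p_\theta(s)$. The first derivative of $\rho_\theta$ is $\rho_\theta(s-\mu_\theta)$, and the second is $\rho_\theta\{(s-\mu_\theta)(s-\mu_\theta)^\top-\operatorname{Cov}_{p_\theta}s\}$. Equation 2 and Taylor's theorem therefore give, for $\eta,\theta\in\Theta$ and $v=\eta-\theta$,

$$\begin{gathered}
\|\rho_\eta-\rho_\theta\|_{L^1(p_0)}\le C\|v\|,\qquad \|\rho_\eta-\rho_\theta-\rho_\theta v^\top(s-\mu_\theta)\|_{L^1(p_0)}\le C\|v\|^2,\\
\mathrm{KL}(p_\eta\|p_\theta)\le C\|v\|^2,\qquad |\log(\rho_\eta/\rho_\theta)|\le\|v\|(\|s\|+K).
\end{gathered} \tag{9}$$

With exact networks, the adapted predictor is $p_{\widehat\eta}(dy\mid D)$. By the chain rule and data processing, its regret is at most $\mathrm{KL}(p_{\eta_*}\|p_{\widehat\eta})$. Hence the regret claim in Theorem 1 follows from Equation 6.

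Write $\pi=p_0(\cdot\mid D)$ and $\widetilde\pi=T_1(\cdot\mid D)$. Let $\mathbb P$ and $\widetilde{\mathbb P}$ be the laws of $(D,M^{(0)})$ when $D\sim P_0^D$ and $M^{(0)}$ is drawn from $\pi$ or $\widetilde\pi$, respectively. Call $\rho$ a *weight* if it is a positive probability density with respect to $p_0$ and $\rho\le B$. For $B\varepsilon\le1$, every weight $\rho$, and every nonnegative bounded $\Phi$,

$$\int\rho\,|d\mathbb P-d\widetilde{\mathbb P}|\le\xi:=3\sqrt{B\varepsilon},\qquad \mathbb E\Phi\le2\widetilde{\mathbb E}\Phi+2\varepsilon\sup\Phi. \tag{10}$$

The second inequality also holds with the two laws exchanged.

To prove these bounds, let $p,\widetilde p$ be the densities and put $\Delta=|\sqrt p-\sqrt{\widetilde p}|$. Then $\int\Delta^2\le\mathrm{KL}(\mathbb P\|\widetilde{\mathbb P})\le\varepsilon$. The first bound follows from $|p-\widetilde p|\le\Delta^2+2\Delta\sqrt p$, Cauchy–Schwarz, and $p_0(\rho^2)\le B$. The second follows from $p\le2\widetilde p+2\Delta^2$ and its symmetric counterpart.

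### B.2 THE CORRECTED SCORE

Fix a weight $\rho$ and a function $f$ with $\|f\|\le R$ and $p_0(\rho f)=0$. Define $H$ and $F$ by Equation 4 with $a=\rho/B$. Write $\mathbb E_\rho$ for expectation over a task with prior $\rho p_0$, so that $\mathbb E_\rho\Phi(D)=\mathbb E_0[\pi(\rho)\Phi(D)]$. Put

$$h(D)=\mathbb E[H\mid D],\qquad \phi(D)=\pi(\rho f)/\pi(\rho).$$

**Lemma 5 (Bias and variance).** *Suppose $n\ge1$ and $B\varepsilon\le1$. Then $\|H\|\le R$ and $\mathbb E_\rho\|h-\phi\|\le R(3\xi+1/n)$. If $\rho=\rho_\theta$ for some $\theta\in\Theta$, then for each of the three choices of $w$,*

$$\|\mathbb E_\rho H\|\le CR(\xi+g_+/n),\qquad \|\mathbb E_\rho H+\mathbb E_\nu Y\|\le CR\xi,\qquad \mathbb E_\nu\|Y\|^2\le CR^2\{V(g_+)+B\varepsilon\}.$$

*Proof.* **The deployment statistic.** The coefficients of the $f_j$ in $H$ are nonnegative and sum to at most one, so $\|H\|\le R$. Put $x=\widetilde\pi(a)$ and $\widetilde\phi=\widetilde\pi(af)/x$. Summing a geometric series gives $h=\widetilde\phi\{1-(1-x)^S\}$. Moreover,

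$$\pi(\rho)\|\widetilde\phi-\phi\|\le\|\pi(\rho f)-\widetilde\pi(\rho f)\|+R|\pi(\rho)-\widetilde\pi(\rho)|,$$

whose expectation under $P_0^D$ is at most $2R\xi$. Also $\mathbb E_\rho(1-x)^S\le\xi+\mathbb E_0[Bx(1-x)^S]\le\xi+1/n$. This proves the bound on $h-\phi$.

Replacing $\pi(\rho)$ by $\widetilde\pi(\rho)=Bx$ changes $\mathbb E_\rho H$ by at most $R\xi$, and $\|\mathbb E_0\widetilde\pi(\rho f)\|\le R\xi$. Therefore

$$\|\mathbb E_\rho H+\mathsf b\|\le2R\xi,\qquad \mathsf b:=\mathbb E_0[\widetilde\pi(\rho f)(1-x)^S]. \tag{11}$$

For $\rho=\rho_\theta$, Jensen's inequality and Equation 10 give

$$\mathbb E_0e^{-Sx/2}\le\mathbb E_0\widetilde\pi(e^{-n\rho/2})\le2g_++2\varepsilon. \tag{12}$$

Since $Bx(1-x)^S\le n^{-1}e^{-Sx/2}$, the bound on $\mathbb E_\rho H$ follows.

**The bank statistic.** Extend $\mathbb P$ and $\widetilde{\mathbb P}$ by the $S$ network draws. Under $\widetilde{\mathbb P}$, all $S+1$ paths are conditionally i.i.d. Both $F$ and $\widehat w$ are symmetric in these paths. Writing $w_0=w(M^{(0)})$, we obtain

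$$\mathbb E_\nu Y=\mathbb E[w_0F/\widehat w],\qquad \widetilde{\mathbb E}[w_0F/\widehat w]=\widetilde{\mathbb E}F=\mathsf b.$$

Let $\Lambda=\sum_{j=0}^Sa_j$. Then $\|F\|\le eRB\Lambda e^{-\Lambda}/(S+1)$. The three designs satisfy the following relations, the last by Jensen's inequality:

- refit: $\bar w=1$ and $\widehat w=B\Lambda/(S+1)$;
- source: $\bar w=\widehat w=1$;
- free: $\bar w\le g_+$ and $\widehat w\ge e^{-\Lambda/2}$.

In every case $\|F\|/\widehat w\le CR$, and $w$ is bounded by one of the weights $\rho$ or $1$. Equation 10 thus gives $\|\mathbb E_\nu Y-\mathsf b\|\le CR\xi$, which combines with Equation 11. It also gives

$$\mathbb E_\nu\|Y\|^2=\bar w\,\mathbb E\frac{w_0\|F\|^2}{\widehat w^2}\le2\bar w\,\widetilde{\mathbb E}\frac{\|F\|^2}{\widehat w}+CR^2B\varepsilon.$$

The quantity $\bar w\|F\|^2/\widehat w$ is at most $CR^2e^{-\Lambda}$ times $1/n$, $1/n^2$, or $g_+/n^2$, respectively. Finally, $e^{-a}\le1-a/2$ on $[0,1]$, so $\widetilde{\mathbb E}e^{-\Lambda}\le\mathbb E_0e^{-Sx/2}$. Equation 12 completes the proof. □

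### B.3 PROOF OF THEOREM 1

*Proof.* Put $\kappa=1/(16K)$. We may assume $T\ge3$, since $\Theta$ is bounded. Split the deployment tasks into three parts of size $\lfloor T/3\rfloor$.

**The score points toward the truth.** For $\theta\in\Theta$, take $\rho=\rho_\theta$ and $f=s^R-p_\theta(s^R)$, where $s^R=s\mathbf 1\{\|s\|\le R\}$. Let $U(D)=\mathbb E_\theta[s-\mu_\theta\mid D]$ be the exact score. Then

$$\mathbb E_\theta\|\phi-U\|^2\le K/R,\qquad \mathbb E_\theta\|h-\phi\|^2\le8R^2(3\xi+1/n).$$

Fix $R$ so that the first bound is at most $\kappa^2/16$. For large $n$ and small $B\varepsilon$, the second is also at most $\kappa^2/16$. Hence $\|h-U\|_{L^2(P_\theta^D)}\le\kappa/2$.

Let $v=\eta_*-\theta$. By Equation 9, $P^D_{\eta_*}-P^D_\theta$ differs from $(v^\top U)P_\theta^D$ by at most $C\|v\|^2$ in $L^1$. Equation 3 then implies $\|v^\top U\|_{L^2(P^D_\theta)}\ge\kappa\|v\|$ for small $\|v\|$. It also follows that

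$$\Gamma(\theta):=\mathbb E_{\eta_*}H-\mathbb E_\theta H=\mathbb E_\theta[h\,U^\top v]+O(\|v\|^2).$$

By Cauchy–Schwarz, there is a constant $r_0>0$ such that

$$v^\top\Gamma(\theta)\ge\frac{\kappa^2}4\|v\|^2,\qquad \|\Gamma(\theta)\|\le C\|v\|\qquad\text{whenever }\|v\|\le r_0. \tag{13}$$

**A pilot estimate.** Take a finite $r_1$-net of $\Theta$, where $r_1$ is a small constant multiple of $r_0$. For net points $\theta,\theta'$ at distance at least $r_0/4$, form $H$ with

$$\rho=\frac{\rho_\theta+\rho_{\theta'}}2,\qquad f=\frac{\rho_\theta-\rho_{\theta'}}{\rho_\theta+\rho_{\theta'}}.$$

Say that $\theta$ beats $\theta'$ if the mean of $H$ over the first part of the data is positive. Exchanging the two points reverses the sign of $H$. With $r=\pi(\rho_\theta)$ and $r'=\pi(\rho_{\theta'})$,

$$\mathbb E_\theta\phi=\frac12\mathbb E_0\frac{(r-r')^2}{r+r'}\ge\mathrm{TV}(P_\theta^D,P_{\theta'}^D)^2.$$

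Suppose $\theta$ is the net point nearest to $\eta_*$. For small $r_1$, Equations 3 and 9 bound this total variation below by $\kappa r_0/8$. Since $\rho_\theta\le2\rho$, Lemma 5 gives

$$\mathbb E_{\eta_*}H\ge(\kappa r_0/8)^2-2(3\xi+1/n)-Cr_1\ge c.$$

By Hoeffding's inequality, $\theta$ beats all net points at distance at least $r_0/4$ from it, with probability at least $1-Ce^{-cT}$.

Select any net point with this property, or an arbitrary point if none exists. On the event above, the selected point is within $r_0/2$ of $\eta_*$. Let $\Theta'$ be the intersection of $\Theta$ with the closed ball of radius $r_0/2$ around it. Then $\eta_*\in\Theta'$, and Equation 13 holds throughout $\Theta'$. We condition on this event; its complement contributes $O(1/T)$ to the risk.

**Stochastic approximation.** Consider the projected iteration

$$\theta_{i+1}=\Pi_{\Theta'}\Big(\theta_i+\frac{8G_i}{\kappa^2(i+i_0)}\Big),\qquad i=0,\dots,J-1,$$

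where $i_0$ is a large constant. Suppose that, given the past, $G_i$ has mean within $b$ of $\Gamma(\theta_i)$ and total variance at most $Q$. Write $E_i=\mathbb E\|\theta_i-\eta_*\|^2$. Expanding the square, and using Equation 13 and $2b\|v\|\le\kappa^2\|v\|^2/8+8b^2/\kappa^2$, gives

$$E_{i+1}\le\Big(1-\frac2{i+i_0}\Big)E_i+\frac{Cb^2}{i+i_0}+\frac{CQ}{(i+i_0)^2}.$$

Multiply by $(i+i_0)(i+i_0-1)$ and sum over $i$. This yields

$$E_J\le C(E_0/J^2+Q/J+b^2). \tag{14}$$

First run the iteration on the second part of the data, with one history per step and $G_i=H$ evaluated at $\theta_i$. By Lemma 5, the result has mean squared error at most $C(1/T+g_+^2/n^2+B\varepsilon)$.

Restart from this result with $J=\min(N_0,\lfloor T/3\rfloor)$. Each step averages $H$ over $\lfloor T/(3J)\rfloor$ fresh histories from the third part. It then adds a correction averaged over $\lfloor N_0/J\rfloor$ fresh bank tasks.

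**Choosing the correction.** If $B\varepsilon\le W/N_0$, use $Y$. Then $b^2\le CB\varepsilon$ and $Q/J\le C\{1/T+V(g_+)/N_0+B\varepsilon\}$. Since $g_+^2/n^2\le V(g_+)\le1$, Equation 14 bounds the risk by $C\{1/T+V(g_+)/N_0+B\varepsilon\}$.

Otherwise, evaluate $H$ on the bank draws. Use the correction $-\rho_{\theta_i}(M^{(0)})H$ for a source bank. For the other designs, take $\nu=p_{\theta_i}$ and use $-H$. In both cases the correction has mean exactly $-\mathbb E_{\theta_i}H$ and second moment at most $CW$. Thus $b=0$, and the risk is at most $C(1/T+W/N_0)$. The two cases together prove Equation 6. □

### B.4 PROOF OF THEOREM 2

*Proof.* **Reduction to two instances.** For each term of Equation 7, we construct two admissible instances. Their tilts $\eta,\eta'$ are at a small distance $\delta$, and their complete observations have total variation at most $1/2$. The two-point inequality then gives risk at least $\delta^2/16$. Such tilts exist for every $\delta\le1/K$.

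We may give the procedure all deployment draws first. It then suffices that the deployment data have small total variation, and that the conditional KL divergences of the simulator calls have a small sum. This follows from the chain rule and Pinsker's inequality, also for adaptive designs.

Write $\rho=\rho_\eta$ and $\rho'=\rho_{\eta'}$. In every construction, we finally replace the history by a blank symbol with probability $1/2$, independently of the path. The posterior at the blank is $p_0$. This step leaves the other posteriors unchanged and cannot increase any divergence used below.

For the regret claim, let $y=\mathbf 1\{\rho(M)>\rho'(M)\}$. At the blank, both networks agree across the two instances, while the probabilities of $y=1$ differ by $\mathrm{TV}(p_\eta,p_{\eta'})\ge\delta/K$. By Pinsker's inequality, regret is at least the squared error in estimating this probability. The same two-point argument therefore gives regret at least $c\delta^2$.

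**A core of ordinary paths.** Let $\mathcal C=\{\rho\ge c_1B,\ \|s\|\le1/c_1\}$, with $c_1\le1/10$. By Equation 2 and Markov's inequality, $p_\eta(\mathcal C^c)\le K/\log(1/c_1)+Kc_1^3$. The probability under $p_{\eta'}$ exceeds this by at most $C\delta$.

For $\eta_*\in\{\eta,\eta'\}$ and $\theta\in\Theta$, Equation 9 gives $(\rho_{\eta_*}-\rho_\theta)_+\le\rho_{\eta_*}\|\theta-\eta_*\|(\|s\|+K)$. Choose $c_1$ and $\delta$ small. Cauchy–Schwarz and the last condition in Equation 2 then give

$$\int_{\mathcal C^c}(\rho_{\eta_*}-\rho_\theta)_+dp_0\le\frac{\|\theta-\eta_*\|}{4K},\qquad \int_{\mathcal C}(\rho_{\eta_*}-\rho_\theta)_+dp_0\ge\frac{3\|\theta-\eta_*\|}{4K}. \tag{15}$$

Consequently, Equation 3's identification condition holds for any simulator that reveals each core path with probability at least $1/4$ before blanking. We also have $p_0(\mathcal C)\le C/B$. On $\mathcal C$, $|\rho'/\rho-1|\le C\delta$ and $\rho'\ge c_1B/2$.

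**The first and last terms.** Let a simulator reveal a core path with probability $1/2$ and output an erasure symbol $\perp$ in all other cases. Use it with its exact posterior under both tilts. The bank laws agree, and the deployment divergence is at most $CT\delta^2$. Taking $\delta^2=c/T$ gives the first term.

For the last term, change the revelation probability in the second instance to $\rho/(2\rho')$, and keep the first network. The two deployment history laws are now identical. A call at $m$ has divergence at most $C\delta^2\mathbf 1_{\mathcal C}(m)$, so each permitted design gives at most $C\delta^2/W$ per call. By the chain rule, the network's excess loss in the second instance is at most the divergence between the joint training laws, which is at most $C\delta^2/B$. We may therefore take $\delta^2=c\min(B\varepsilon,W/N_0)$.

**Simulators that hide core paths.** For the middle term, let $c_2=c_1/1024$ and define

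$$u=\frac{c_2}{n\ell},\qquad Z=\{\sup_{\theta\in\Theta}\rho_\theta\le u\},\qquad g=p_0(Z),\qquad \zeta=\frac gn.$$

We may assume $g>0$. The sets $Z$ and $\mathcal C$ are disjoint. Let $\tau=p_0(\cdot\mid Z)$, and suppose $\delta\le c_4\zeta/\ell$, where $c_4$ is chosen last.

We first choose an erasure probability $q(m)$ with $\int q(\rho-\rho')\,dp_0=0$. Set $q=0$ on $Z$ and $q=1$ outside $Z\cup\mathcal C$. By Equation 15, the latter region contributes at most $\delta/(4K)$ in absolute value. Each sign of $\rho-\rho'$ has mass at least $3\delta/(4K)$ on $\mathcal C$. We can thus cancel this contribution with $0\le q\le1/3$ on $\mathcal C$.

For $m\in\mathcal C$, let $\beta_m$ be a measure on $(0,1]$ of mass $1-q(m)$. These measures define a simulator:

- Any path $m$ outputs $\perp$ with probability $q(m)$.
- A core path $m$ outputs $(m,x)$ with measure $\beta_m(dx)$.
- A path in $Z$ outputs $(m,x)$, $m\in\mathcal C$, with measure $g^{-1}p_0(dm)\,\beta_m(dx)(1-x)/x$. It outputs a symbol $\circ$ with the remaining probability.

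We check below that this remaining probability is at least $1/2$.

Write $[x]$ for a point mass. Bayes' rule gives the posterior $x[m]+(1-x)\tau$ at $(m,x)$, the posterior $\tau$ at $\circ$, and a posterior proportional to $qp_0$ at $\perp$. None of these depends on $\beta_m$, so one network is exact for all such simulators. Under the tilt $\eta$, the law of the histories $(m,x)$ is

$$p_0(dm)\,\beta_m(dx)\,\frac{r_m(x)}x,\qquad r_m(x)=x\rho(m)+(1-x)\tau(\rho).$$

Define $r'_m$ in the same way from $\rho'$. Both functions are at least $cBx$, and $|\tau(\rho)-\tau(\rho')|\le C\delta/g$. Hence

$$\Big|\frac{r_m(x)}{r'_m(x)}-1\Big|\le C\delta\Big(1+\frac{1-x}{gBx}\Big). \tag{16}$$

**Choosing the two simulators.** Put $x_0=1/(256S\ell)$ and

$$x_j=x_0\{1+8\ell^2\sin^2(j\pi/2\ell)\},\qquad \omega=\sum_{j=0}^\ell{}''(-1)^j[x_j],$$

where the double prime halves the first and last terms. The nodes are an affine image of $\cos(j\pi/\ell)$. By discrete cosine orthogonality, $\omega$ annihilates every polynomial of degree below $\ell$. Also $x_0(1+8j^2)\le x_j\le\ell/(16S)$, so $\sum_jx_0/x_j\le2$.

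For $0\le z\le x_0$, the alternating series bound gives

$$\int\frac{\omega(dx)}{x+z}\ge\frac1{2(x_0+z)}-\frac1{x_1+z}\ge\frac1{8x_0}.$$

We can write $r'_m(x)=\{\rho'(m)-\tau(\rho')\}(x+z)$, and the choice of $c_2$ ensures $0\le z\le x_0$. Therefore $\int d\omega/r_m'\ge1/(8Bx_0)$.

Define two measures, each of mass at most $2$, and their combination:

$$\lambda_0=\sum_j\frac{x_0}{x_j}[x_j],\qquad \lambda_1=\sum_j\frac{x_0}{x_j}[\max(x_j,1/S)],\qquad \lambda=C_3\delta\lambda_0+c_3\zeta\lambda_1.$$

Here $c_3\le1$ is small, and $C_3$ is fixed below. The component $\lambda_0$ will keep the second simulator nonnegative, and $\lambda_1$ will mask the difference from the bank. The two simulators are

$$\beta_m=\lambda+\{1-q(m)-\lambda((0,1])\}[1],\qquad \beta'_m=\frac{r_m\beta_m+b_m\omega}{r'_m}, \tag{17}$$

where $b_m$ is the unique number that makes their total masses equal.

For small $c_4$, we have $\int d\lambda/x\le3c_3gB$, and the right side of Equation 16 is at most $1/4$ on $[x_0,1]$. Integrating Equation 16 gives $|\int(1-r_m/r_m')\,d\beta_m|\le C\delta$, with a constant independent of $C_3$. It follows that

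$$|b_m|\le C\delta Bx_0,\qquad |b_m||\omega|/r'_m\le C_5\delta\lambda_0,$$

where $C_5$ is also independent of $C_3$. Set $C_3=4C_5$. Then $\beta_m/2\le\beta'_m\le3\beta_m/2$.

For small $c_3$ and $c_4$, the measure $\lambda$ has mass at most $1/6$. Thus $\beta_m(\{1\})\ge1/2$ and $\beta'_m(\{1\})\ge1/4$. The history $(m,1)$ reveals the path, so both instances are identified. In either simulator, a path in $Z$ outputs a pair $(m,x)$ with probability at most $g^{-1}(C/B)(9c_3gB/2)\le1/2$. Both simulators are therefore valid.

On the support of $\lambda_1$, the right side of Equation 16 is at most $C\delta/\zeta$. At $x=1$ it is $C\delta$. We conclude that

$$|\beta'_m-\beta_m|\le C\delta([1]+\lambda_0+\lambda_1). \tag{18}$$

**The deployment draws are nearly identical.** Let $\mathrm{Bin}_x(k)=\binom Skx^k(1-x)^{S-k}$. Before blanking, divide the outcomes into three kinds: the history is $\perp$; the draws contain a core path $m$ exactly $k\ge1$ times; or neither occurs. Given this classification, the draws have the same law in both instances. The probability of $\perp$ also agrees, by the choice of $q$.

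By Equation 17, the difference between the two laws of $(m,k)$ is

$$p_0(dm)\,b_m\int x^{-1}\mathrm{Bin}_x(k)\,\omega(dx).$$

This is zero if $\ell=S$. Otherwise, expand the integrand in monomials. Summed over $k$, the absolute coefficients of $x^{i-1}$ are at most $2^i\binom Si$, and $\omega$ removes every term with $i\le\ell$. The total variation for one task is therefore at most

$$\frac CB\cdot C\delta Bx_0\cdot\frac2{x_0}\sum_{i>\ell}\binom Si\Big(\frac\ell{8S}\Big)^i\le C\delta\sum_{i>\ell}(e/8)^i\le C\delta e^{-\ell}\le\frac{C\delta}T.$$

Over all $T$ tasks, it is at most $C\delta$.

**The information in one simulator call.** Since $(1-1/S)^S\ge1/4$, moving a point $x\le1/S$ to $1/S$ decreases $\mathrm{Bin}_x(k)$ by a factor of at most $4$ for every $k\ge0$. The same holds for $\mathrm{Bin}_x(k)(1-x)/x$ when $k\ge1$. For these functions, the integral against $\lambda_0$ is thus at most four times the integral against $\lambda_1$. We now bound KL divergence by $\chi^2$ divergence.

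Consider first a call at $m\in\mathcal C$. Erasure has the same probability in both instances. Otherwise, the only informative quantity is the number $k$ of draws equal to $m$. Put $L(k)=\int\mathrm{Bin}_x(k)\,\lambda_1(dx)$. By Equation 18, the probabilities of $k$ differ by at most $C\delta\{\mathbf 1(k=S)+L(k)\}$. Under the first simulator, the probability is at least $\frac12\mathbf 1(k=S)+c_3\zeta L(k)$. The divergence is therefore at most $C\delta^2/\zeta$.

Now consider a call in $Z$. For $m\in\mathcal C$ and $k\ge1$, put

$$L'(k)=\frac1g\int\frac{1-x}x\,\mathrm{Bin}_x(k)\,\lambda_1(dx).$$

The two $p_0$-densities of $(m,k)$ differ by at most $C\delta L'(k)$, and the first is at least $c_3\zeta L'(k)$. Moreover, $p_0(\mathcal C)\sum_{k\ge1}L'(k)\le CS/(gB)=C/\zeta$. These outcomes contribute at most $C\delta^2/\zeta^2$. The remaining outcome, in which no core path is drawn, has probability at least $1/2$ and changes by at most $C\delta/\zeta$. It contributes the same order.

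Calls outside $\mathcal C\cup Z$ carry no information. Hence a call with design $\nu$ has divergence at most

$$C\delta^2\left\{\frac{\nu(\mathcal C)}\zeta+\frac{\nu(Z)}{\zeta^2}\right\}. \tag{19}$$

**Combining the bounds.** For a refit bank, $\nu(Z)\le ug\le\zeta$. For a source bank, $\nu(Z)=g$. For a free bank, $\nu(Z)\le1$. In each case, Equation 19 is at most $C\delta^2/V(g)$. We may therefore take

$$\delta^2=c\min\Big\{\frac{V(g)}{N_0},\frac{g^2}{n^2\ell^2}\Big\}.$$

Choosing the theorem's constant $c\le c_2$ ensures $g\ge g_-$. The largest of the three lower bounds is at least one third of their sum, which proves Equation 7. □

### B.5 THE TWO EXAMPLES

*Proof of Corollary 3.* The upper bounds follow from $g_+\le1$. For the lower bounds, let $c$ be the constant in Theorem 2. Take the least $a\ge3$ with $Be^{-a}(1+a)^3\le c/(n\ell)$. Use the paths $\{-a,0,1\}$, with $s(m)=m$, $\Theta=[1,2]$, and $p_0(0)=p_0(1)=1/B$. For $d>1$, pad $s$ and $\Theta$ with zeros.

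The normalizer lies between $(1+e^\eta)/B$ and $10/B$. It follows that $\rho_\eta\le B$, that $\rho_\eta(-a)\le Be^{-a}$, and that $p_\eta(0),p_\eta(1)\ge1/10$. Consequently,

$$\mathbb E_{p_\eta}\log(B/\rho_\eta)\le\log10+2,\qquad \mathbb E_{p_\eta}|s|^3\le2,\qquad \frac d{d\eta}p_\eta(1)\ge p_\eta(1)p_\eta(0)\ge\frac1{100}.$$

The family is $(B,100)$-regular, and $g_-\ge p_0(-a)\ge1/2$. The assumptions on $N_0$ make the middle term of Equation 7 comparable to $V(1)/N_0$. □

**The hard pair meets the original assumptions.** For fixed $B$, the pair behind the middle term also satisfies the moment identification and rank conditions of Anonymous (2027). Choose both tilts in the interior of $\Theta$. Here $\mathcal C=\{0,1\}$, $Z=\{-a\}$, and $q=0$. Let $k(m)$ be the expected posterior mean of $s$ given the true path $m$, before blanking.

For the first simulator, $k(1)-k(0)\ge1/2$ and $k(0)\ge-a/2$. For both, $k(-a)\le(1-3a)/4$. Passing to the second changes $k(0)$ and $k(1)$ by at most $Ca\delta$. This is at most $1/8$ after reducing $\delta$ by a constant factor depending on $B$, because $a=O(\log(n\ell))$ and $\delta\le c_4/(n\ell)$. Thus $k$ is strictly increasing in both instances. Up to positive scaling, the moment map has derivative $\operatorname{Cov}_{p_\eta}(k,s)>0$ throughout $\Theta$.

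*Proof of Corollary 4.* Take $s(m)=(m,m^2)$ and the segment $\Theta=\{(\mu/\sigma^2,-1/(2\gamma)):\mu\in[0,1]\}$. This family is regular with constants depending only on $\sigma$, so $n\asymp T^\alpha$. Uniformly in $\mu$,

$$\log\rho_\eta(m)=-\frac{m^2}{2\gamma}+O(1+|m|).$$

Gaussian tail bounds show that $p_0(\sup_\eta\rho_\eta\le u)$ and $\sup_\eta p_0(\rho_\eta\le u)$ are both $u^{\gamma+o(1)}$ as $u\downarrow0$. Hence $g_-=T^{-\gamma\alpha+o(1)}$. Splitting the expectation in $g_+$ at $\rho_\eta=2(\gamma+1)n^{-1}\log n$ gives $g_+\le T^{-\gamma\alpha+o(1)}$.

By Theorem 1, $N_0=\lceil TV(g_+)\rceil$ suffices for risk $O(1/T)$. The restriction on $\alpha$ makes $g_-^2/(n\ell)^2$ polynomially larger than $1/T$. Theorem 2 therefore forces $N_0\gtrsim TV(g_-)$. Substituting the three factors from Table 1 gives the stated exponents. □
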